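\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[numbers]{natbib}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}

\title{Exponential Convergence of the Bouncy Hybrid Sampler\\ without Refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bouncy Hybrid Sampler is a family of piecewise deterministic Markov processes indexed by a vector field $g$. Markovic and Sepehri showed that it preserves the target when $g$ is integrable, and left ergodicity and rates open. The rates proved since then rely on velocity refreshment. We show that a generic non-conservative force makes refreshment unnecessary. For every $C^3$ potential in dimension $d\ge2$, and an open dense set of fields in a natural class, the $L^2$ relaxation time without refreshment is bounded above and below by a weighted Poincar\'e constant of the target. Under standard growth conditions, convergence is therefore exponential exactly when the target satisfies a Poincar\'e inequality. We also remove the integrability assumption from the invariance theorem and, for generic fields, find all invariant measures.
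\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo methods explore a density $\pi=e^{-U}$ on $\mb R^d$ by giving a particle a velocity. In the Bouncy Particle Sampler (BPS) of \cite{PdW,BVD}, the particle travels in straight lines and is reflected at random times. In Randomized Hamiltonian Monte Carlo \cite{BS}, it is driven by the force $-\nabla U$. Both methods also redraw the velocity at a rate $\lambda_0$. This paper concerns what can be achieved when $\lambda_0=0$.

Markovic and Sepehri \cite{MS}, and independently Vanetti et al.\ \cite{VBDD}, placed the two methods in one family, the Bouncy Hybrid Sampler (BHS). The particle feels the force $F=g-\nabla U$ and bounces off the hyperplanes orthogonal to a vector field $g$. The main theorem of \cite{MS} states that the product of $\pi$ and the standard normal law is invariant, for any $\lambda_0\ge0$, if $U$ is $C^1$ and $g$ is integrable. That paper asks for conditions for ergodicity and for a rate of convergence.

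Much has been learned since about $\lambda_0>0$. The BPS is geometrically ergodic under conditions on the tails and the Hessian of $U$ \cite{DBD,DGM}. Andrieu, Durmus, N\"usken and Roussel \cite{ADNR} proved exponential convergence in $L^2$ for a class that contains the BHS with $|g|\le C(1+|\nabla U|)$. Lu and Wang \cite{LW} sharpened the rates for the classical members, and relative entropy has been studied recently \cite{MW,LL}. The rates in \cite{ADNR,LW} tend to zero with $\lambda_0$. For the classical members this is unavoidable, because they conserve an energy between refreshments. The BPS can be reducible even at fixed speed \cite{BVD}.

Refreshment can be avoided by changing the jumps. The Zig-Zag process, which has $d$ different reflections at each point and finitely many velocities, does not need it \cite{BRZ}. Wu and Robert \cite{WR} redraw part of the velocity at every bounce. See \cite{Bie} for a recent survey. To our knowledge, no member of the BHS family has been shown to converge to its invariant law without refreshment.

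We show that a large part of the family converges exponentially, although the bounce times are the only source of randomness. Every $U\in C^3$ has a \emph{scale}, a slowly varying function $\kappa\ge1$ that dominates its derivatives. Typically $\kappa\asymp1+|\nabla U|$. Consider the fields $g$ of size $O(\kappa)$ whose force satisfies $|F|\ge c\kappa$. Some lower bound on $F$ is needed, since a single zero rules out exponential convergence in $L^2$. Our main result, Theorem~\ref{thm:main}, states that for $d\ge2$ and an open dense set of such fields, the $L^2$ relaxation time satisfies
\[
1+\trel\;\asymp\;1+\sup_{\varphi}\frac{\Var_\pi(\varphi)}{\int\kappa^{-1}|\nabla\varphi|^2\,d\pi},
\qquad\text{uniformly in }\lambda_0\in[0,1].
\]
In particular, one side is finite if and only if the other is.

The methods of \cite{ADNR,LW} start from a jump operator that relaxes the velocity at each position. A single reflection does not: it fixes every function of $v$ that is even in the direction $g(x)$. We replace this input by an inequality obtained from loops of flows and reflections, and prove that it holds uniformly in position and speed.

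\subsection{Outline}

Section~\ref{sec:background} fixes notation and quotes two facts about semigroups. Section~\ref{sec:invariance} proves invariance without any integrability assumption and describes two obstructions to convergence. Section~\ref{sec:local} derives a local Poincar\'e inequality from a rank condition, and Section~\ref{sec:generic} shows that this condition is generic. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:further} treats uniqueness of the invariant measure and convergence in total variation.

\section{Background}\label{sec:background}

\subsection{Markov Semigroups}

Let $P_t$ be a Markov semigroup with invariant probability measure $\rho$, strongly continuous on the complex space $L^2(\rho)$, with generator $\mc A$. Write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $\|P_t\|_0$ for the operator norm on functions of mean zero. The \emph{relaxation time} is
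\[
\trel=\inf\{t\ge0:\|P_t\|_0\le e^{-1}\}\in[0,\infty].
\]
The first fact is Wei's form of the Gearhart--Pr\"uss theorem, with the prefactor rounded up. Its use for relaxation times is discussed in \cite{EL2}.

\begin{prop}[Theorem 1.3 in \cite{Wei}]\label{prop:wei}
Let $\Psi$ be the infimum of $\|(\mc A-i\omega)f\|$ over $\omega\in\mb R$ and $f\in\mc D(\mc A)$ with mean zero and $\|f\|=1$. Then $\|P_t\|_0\le5e^{-\Psi t}$ for all $t\ge0$.
\end{prop}

\begin{prop}[Theorem 2 in \cite{PR}]\label{prop:PR}
Suppose that $\rho$ is the only invariant probability measure that is absolutely continuous with respect to $\rho$. Suppose also that $P_t(z,dz')\ge k(z,z')\rho(dz')$ for some $t>0$ and some measurable $k\ge0$ with $\iint k\,d\rho\,d\rho>0$. Then $\mu P_t\to\rho$ in total variation for every probability measure $\mu\ll\rho$.
\end{prop}

\subsection{The Bouncy Hybrid Sampler}

Throughout, $\pi=e^{-U}$ is a probability density, $U$ is $C^1$, and $F=g-\nabla U$ is locally Lipschitz, so that the flow below is well defined. Let $\psi_d$ be the standard normal density and $\rho(x,v)=\pi(x)\psi_d(v)$. We use the same letter for a density and its measure. For $z=(x,v)$ put
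\[
\Gamma(z)=(v,F(x)),\qquad u(z)=\langle v,g(x)\rangle,\qquad
\mc Rz=(x,R(x)v),\qquad R=I-2\frac{gg^\top}{|g|^2},
\]
with $R=I$ where $g=0$. The BHS $Z_t=(X_t,V_t)$ is the piecewise deterministic Markov process \cite{Dav} that
\begin{enumerate}[nosep]
\item follows the flow $\phi_t$ of $\Gamma$,
\item \emph{bounces} from $z$ to $\mc Rz$ at rate $u_+(z)=\max\{u(z),0\}$,
\item \emph{refreshes} its velocity with an independent draw from $\psi_d$ at rate $\lambda_0\ge0$.
\end{enumerate}
It is killed at the time $T_\infty$ at which the jumps accumulate or the flow blows up. Its transition kernel is $P_t$. We also write $S(x,v)=(x,-v)$ and $\Pi f(x)=\int f(x,v)\psi_d(v)\,dv$.

\section{Invariance for a General Field}\label{sec:invariance}

The proof of invariance in \cite{MS} integrates the generator against $\rho$, which requires $g$ to be integrable. The treatment of the BPS in \cite{DGM,DGM2} makes the corresponding assumption on $\nabla U$. Reversing paths avoids it. The symmetry involved is the familiar skew detailed balance; see \cite{AL}.

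\begin{prop}\textnormal{\textbf{[Invariance without integrability]}}\label{prop:inv}
For every $\lambda_0\ge0$, the process started from $\rho$ does not explode, and $\rho P_t=\rho$. Moreover $P_t^*f=(P_t(f\circ S))\circ S$ in $L^2(\rho)$.
\end{prop}

\begin{proof}
First let $\lambda_0=0$. Fix $0<t_1<\dots<t_k<t$. Let $(z_s)_{s\le t}$ be the path from $z_0$ that follows the flow and is reflected at the times $t_i$, when it exists. Under $\mb P_\rho$, the density of such paths with respect to $dz_0\,dt_1\cdots dt_k$ is
\begin{equation}\label{eq:path}
\rho(z_0)\exp\Big(-\int_0^tu_+(z_s)\,ds\Big)\prod_{i=1}^ku_+(z_{t_i-}).
\end{equation}
The energy $U(x)+|v|^2/2$ has derivative $u$ along the flow and is unchanged by $\mc R$. Hence
\begin{equation}\label{eq:energy}
\rho(z_t)=\rho(z_0)\exp\Big(-\int_0^tu(z_s)\,ds\Big).
\end{equation}
The reversed path $s\mapsto Sz_{(t-s)-}$ is of the same kind. By \eqref{eq:energy} and $u\circ S=u\circ\mc R=-u$, it has the same weight \eqref{eq:path}. The map $z_0\mapsto Sz_t$ preserves Lebesgue measure, because $\mc R$, $S$ and the divergence-free flow do. Integrating and summing over $k$ gives, for $f_1,f_2\ge0$,
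\begin{equation}\label{eq:skew}
\int f_1\,P_tf_2\,d\rho=\int(f_2\circ S)\,P_t(f_1\circ S)\,d\rho .
\end{equation}
Taking $f_1=1$ shows $\rho P_t\le\rho$, and so $\mb E_\rho\int_0^{t\wedge T_\infty}|V_s|\,ds\le t\sqrt d$. Thus $X_s$ is almost surely bounded on $[0,t\wedge T_\infty)$. Then $F(X_s)$ is bounded there, hence so is $|V_s|$, and hence so is the bounce rate. This excludes explosion. Therefore $\rho P_t$ has mass one and equals $\rho$.

For $\lambda_0>0$, condition on the refreshment times. The transition kernel becomes a finite product of the kernels above and of copies of $\Pi$. Each factor preserves $\rho$ and satisfies \eqref{eq:skew}, and the law of the refreshment times is invariant under reversal.
\end{proof}

Paths are right-continuous, so $P_t$ is a strongly continuous contraction semigroup on $L^2(\rho)$. We will work on the whole domain of its generator, so that no core is needed.

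\begin{prop}\textnormal{\textbf{[Generator and dissipation]}}\label{prop:gen}
For $f\in\mc D(\mc A)$ there is a function $\Gamma f\in L^2_{\mathrm{loc}}$ such that
\begin{equation}\label{eq:flowder}
f\circ\phi_t-f=\int_0^t(\Gamma f)\circ\phi_s\,ds
\end{equation}
almost everywhere on the domain of $\phi_t$, for every $t\in\mb R$. Furthermore,
\begin{gather}
\mc Af=\Gamma f+u_+(f\circ\mc R-f)+\lambda_0(\Pi f-f),\label{eq:gen}\\
\frac14\int|u|\,|f\circ\mc R-f|^2d\rho+\lambda_0\|f-\Pi f\|^2\le-\operatorname{Re}\langle\mc Af,f\rangle.\label{eq:diss}
\end{gather}
\end{prop}

\begin{proof}
Refreshment adds the bounded operator $\lambda_0(\Pi-I)$ to the generator, so we may take $\lambda_0=0$. Fix a compact set $K$. For small $t$, all paths from $K$ stay in a fixed compact set. By volume preservation, paths with two or more bounces contribute $O(t^2)$ to $P_tf$ in $L^2(K)$. Also, as $t\downarrow0$ and uniformly in $0\le s\le t$,
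\begin{equation}\label{eq:onebounce}
(u_+\circ\phi_s)^{1/2}\,f\circ\phi_{t-s}\circ\mc R\circ\phi_s\longrightarrow u_+^{1/2}\,f\circ\mc R\quad\text{in }L^2(K).
\end{equation}
This holds for continuous $f$ because $\mc R$ is continuous where $u\ne0$, and it extends to all $f\in L^2(\rho)$ by volume preservation. It follows that
\[
P_tf=f\circ\phi_t+t\,u_+(f\circ\mc R-f)+o(t)\quad\text{in }L^2(K).
\]
So $(f\circ\phi_t-f)/t$ has a limit $\Gamma f$ in $L^2_{\mathrm{loc}}$, and \eqref{eq:gen} holds. The curve $s\mapsto f\circ\phi_s$ is continuous in $L^2_{\mathrm{loc}}$ and has the continuous right derivative $(\Gamma f)\circ\phi_s$. This gives \eqref{eq:flowder}.

By stationarity, $\frac1{2t}\mb E_\rho|f(Z_t)-f(Z_0)|^2\to-\operatorname{Re}\langle\mc Af,f\rangle$. Keep only the paths that start in $K$ and bounce exactly once. By \eqref{eq:onebounce}, the limit is at least $\frac12\int_Ku_+|f\circ\mc R-f|^2d\rho$. Let $K$ increase and use the change of variables $\mc R$ to obtain \eqref{eq:diss}.
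\end{proof}

\subsection{Special Instances of $g$}\label{sec:obstructions}

When $\lambda_0=0$, two kinds of field have $\trel=\infty$.

\begin{itemize}[leftmargin=*]
\item \textbf{Conservative forces.} If $F=-\nabla U_0$, then $U_0(x)+|v|^2/2$ is conserved and the process is not ergodic. This covers the BPS, Hamiltonian dynamics, and every field in dimension one.

\item \textbf{Forces with a zero.} Suppose that $F(x_0)=0$. Fix $t$ and let $E$ be a ball shrinking to $(x_0,0)$. Along the flow from $E$ we have $\int_0^t|u|\,ds\to0$. Hence $P_t1_{\phi_tE}\ge(1-o(1))1_E$, while $\rho(\phi_tE)\sim\rho(E)\to0$ by \eqref{eq:energy}. So $\|P_t\|_0=1$. If $g$ is bounded and $F$ is Lipschitz, the same argument works whenever $\inf|F|=0$: start near $(x_n,0)$ with $F(x_n)\to0$ and use Gronwall's inequality.
\end{itemize}

\section{Mixing by Bounces Alone}\label{sec:local}

From now on $d\ge2$. Proposition~\ref{prop:gen} controls how a function changes along the flow and under $\mc R$. This section turns that information into a bound on its local variance.

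\subsection{A Rank Condition}

We will use two coordinate systems, so we give the definition on a Riemannian manifold $M$ of dimension $2d$. Let $\Gamma$ be a $C^1$ vector field with local flow $\phi_t$, let $u$ be a continuous function, and let $\mc R$ be a $C^1$ involution of $\{u\ne0\}$. On that set put
\[
W=\Gamma-\mc R_*\Gamma,\qquad\text{where }(\mc R_*\Gamma)(z)=D\mc R(\mc Rz)\,\Gamma(\mc Rz).
\]
The vector $W$ measures the effect of delaying a bounce. The \emph{rank condition} holds at $z$ on $[0,\ell]$ if the vectors
\begin{equation}\label{eq:rank}
D\phi_t(z)^{-1}W(\phi_tz),\qquad 0\le t\le\ell,\quad\phi_tz\text{ defined},\quad u(\phi_tz)\ne0,
\end{equation}
span the tangent space at $z$.

Spanning conditions of this type go back to Sussmann \cite{Sus}, and are used for randomly switched flows in \cite{BH,BLMZ}. Proving Poincar\'e inequalities by averaging over paths is also classical \cite{Jer}, and trajectories are used for degenerate kinetic equations in \cite{DHHM}. Our paths have total duration zero, which makes the estimate uniform in the frequency $\omega$.

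\begin{prop}\textnormal{\textbf{[Loop inequality]}}\label{prop:loop}
Suppose that the rank condition holds at $z$. There are a ball $B$ around $z$ and a constant $C$ such that
\[
\iint_{B\times B}|f(z')-f(z'')|^2dz'dz''\le C\int_M\Big(|\Gamma f-i\omega f|^2+|u|\,|f\circ\mc R-f|^2\Big)
\]
for all $\omega\in\mb R$ and all $f,\Gamma f\in L^2_{\mathrm{loc}}(M)$ satisfying \eqref{eq:flowder}. The same $B$ and $C$ work for all data close enough to the given ones, locally in $C^1$ for $\Gamma$ and $\mc R$, and locally uniformly for $u$.
\end{prop}

\begin{proof}
Choose times $t_1,\dots,t_{2d}$ at which the vectors \eqref{eq:rank} form a basis. For small $a\in\mb R^{2d}$ define, near $z$,
\[
L_a=L_{2d,a_{2d}}\circ\dots\circ L_{1,a_1},\qquad
L_{j,a_j}=\phi_{-t_j}\circ\mc R\circ\phi_{-a_j}\circ\mc R\circ\phi_{t_j+a_j}.
\]
Then $L_0$ is the identity, and $\partial_{a_j}L_a(z)$ at $a=0$ is the $j$th basis vector. By the inverse function theorem, there are a small $a_*>0$ and a ball $B$ such that, for every $z'\in B$, the image of $\{|a|<a_*\}$ under $a\mapsto L_az'$ contains $B$. This map has bounded Jacobian, so
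\begin{equation}\label{eq:avg}
\iint_{B\times B}|f(z')-f(z'')|^2dz'dz''\le C\sup_{|a|<a_*}\int_B|f\circ L_a-f|^2 .
\end{equation}
Shrinking $a_*$ and then $B$, we may assume that all reflections in $L_a$ take place where $|u|\ge c>0$.

Write $L_a$ as a succession of flows and reflections. Let $z^m$ be the image of $z'$ after $m$ of these steps, and let $s_m$ be the sum of the signed flow times used so far. The last $s_m$ is zero. Therefore
\[
|f(L_az')-f(z')|\le\sum_m\big|e^{-i\omega s_m}f(z^m)-e^{-i\omega s_{m-1}}f(z^{m-1})\big|.
\]
A reflection contributes $|f\circ\mc R-f|(z^{m-1})$. By \eqref{eq:flowder}, a flow step contributes at most the integral of $|\Gamma f-i\omega f|$ along it. Square and integrate over $z'\in B$. All the intermediate maps are injective, with Jacobians bounded below, so a change of variables bounds \eqref{eq:avg} as claimed. Only $C^1$ bounds on compact sets and the inverse function theorem were used, and these are stable under the stated perturbations.
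\end{proof}

\subsection{A Local Model for All Speeds}

Let $B_a$ be the open ball of radius $a$ about $0$ in $\mb R^d$. For $A\ge1$, let $\mc K_A$ be the set of pairs $(F,g)$ of $C^{1,1}$ vector fields on $\bar B_{10}$ such that $|F|\ge1/A$, and such that the fields, their derivatives and the Lipschitz constants of their derivatives are bounded by $A$. This set is compact in $C^1$. Each pair defines $\Gamma$, $u$ and $\mc R$ in the variables $(y,v)\in B_{10}\times\mb R^d$. Put
\[
s_0=\frac1{16A^3},\qquad\eta=\frac{s_0^2}4,\qquad\ell_A=\frac{\eta}{4A}.
\]

Given a reference speed $s\ge s_0$, write $v=|v|\theta$ and $|v|^2/2=s^2/2+r$. We use the coordinates
\[
(y,\theta,r)\in M=B_{10}\times\mb S^{d-1}\times(-\eta,\eta).
\]
With $b=s^{-2}$ and $\sigma=|v|/s=\sqrt{1+2br}$, the vector field $\Gamma/s$ becomes
\[
\Gamma_b=\Big(\sigma\theta,\ \frac b\sigma\big(F-\langle F,\theta\rangle\theta\big),\ \sigma\langle F,\theta\rangle\Big),
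\]
and $\mc R(y,\theta,r)=(y,R(y)\theta,r)$. On $M$ we use $\langle\theta,g\rangle$ in place of $u$. Note that $\sigma^2\in[1/2,3/2]$. The formula for $\Gamma_b$ is smooth up to $b=0$, which represents infinite speed, so $b$ ranges over the compact interval $[0,s_0^{-2}]$. If $|F|\le2A$, trajectories from $Y=\bar B_3\times\mb S^{d-1}\times\{0\}$ stay in a compact part of $M$ until time $\ell_A$.

Let $n=g/|g|$, $\gamma=\langle\theta,n\rangle$ and $g'=(Dg)R\theta$. Differentiating $R=I-2nn^\top$ gives, for $W=\Gamma_b-\mc R_*\Gamma_b$,
\begin{equation}\label{eq:W}
\frac W2=\Big(\sigma\gamma n,\ \ \frac b\sigma\langle F,n\rangle(n-\gamma\theta)+\frac\sigma{|g|}\big(\langle g',\theta\rangle n-\gamma g'\big),\ \ \sigma\gamma\langle F,n\rangle\Big).
\end{equation}
Hence $\hat W=\langle\theta,g\rangle|g|^4W$ is a polynomial in $(F,g,Dg)$ with coefficients smooth in $(\theta,r,b)$. For $0<\ell\le\ell_A$ define
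\[
\Delta_{A,\ell}(F,g)=\min\int_0^\ell\big\langle\xi,\,D\phi_t(z)^{-1}\hat W(\phi_tz)\big\rangle^2dt,\qquad\Delta_A=\Delta_{A,\ell_A}.
\]
Here $\phi_t$ is the flow of $\Gamma_b$, and the minimum is over $z\in Y$, $b\in[0,s_0^{-2}]$ and unit covectors $\xi$ at $z$. This quantity is continuous in $(F,g)$ for the $C^1$ norm. It is positive exactly when the rank condition holds on $[0,\ell]$ for all these $z$ and $b$.

\begin{prop}\textnormal{\textbf{[Local Poincar\'e inequality]}}\label{prop:local}
Let $(F,g)\in\mc K_A$ and $\Delta_A(F,g)\ge\delta>0$. Let $\omega\in\mb R$, and let $f,\Gamma f\in L^2_{\mathrm{loc}}(B_{10}\times\mb R^d)$ satisfy \eqref{eq:flowder}. Put $d\nu=\psi_d(v)\,dy\,dv$ and
\[
J=\frac{|\Gamma f-i\omega f|^2}{1+|v|}+|u|\,|f\circ\mc R-f|^2 .
\]
Then there is $c\in\mb C$ with
\[
\int_{B_2\times\mb R^d}|f-c|^2d\nu\le C\int_{B_{10}\times\mb R^d}J\,d\nu,
\]
where $C$ depends only on $d$, $A$ and $\delta$.
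\end{prop}

\begin{proof}
All constants below depend only on $d,A,\delta$.

\emph{One energy shell.} The admissible $(F,g,b,z)$ with $z\in Y$ form a compact set. By Proposition~\ref{prop:loop} and a finite cover, there is $\epsilon\in(0,\eta/4)$ such that the loop inequality holds on every ball of radius $4\epsilon$ centred in $Y$, with a common constant. The balls centred at a finite $\epsilon$-net of $Y$ cover $\Sigma=B_3\times\mb S^{d-1}\times(-\epsilon,\epsilon)$. Their union is connected, since $d\ge2$. Comparing the means of $f$ on overlapping balls gives, for every $s\ge s_0$,
\begin{equation}\label{eq:shell}
\inf_c\int_\Sigma|f-c|^2\le C\int_M\Big(\big|\Gamma_bf-i\tfrac\omega sf\big|^2+|\langle\theta,g\rangle|\,|f\circ\mc R-f|^2\Big)\le C\int_MJ .
\end{equation}
The integrals are with respect to $dy\,d\theta\,dr$, and the last step uses $|v|\asymp s\ge s_0$.

\emph{All shells.} Let $E_k=s_0^2/2+k\epsilon$ for $k\ge0$. Let $\Sigma_k\subset M_k$ be the sets of $(y,v)$ that correspond to $\Sigma\subset M$ when $s^2/2=E_k$. On $M_k$ the measure $\nu$ is comparable to $\mu_k\,dy\,d\theta\,dr$, where $\mu_k=E_k^{d/2-1}e^{-E_k}$. The sets $M_k$ have bounded overlap. So \eqref{eq:shell} provides constants $c_k$ with
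\[
\sum_k\int_{\Sigma_k}|f-c_k|^2d\nu\le C\int J\,d\nu .
\]
Since $\nu(\Sigma_k\cap\Sigma_{k+1})\asymp\mu_k$, we get $\sum_k\mu_k|c_{k+1}-c_k|^2\le C\int J\,d\nu$. For $l\le k$ we have $\mu_k\le Ce^{-\epsilon(k-l)/2}\mu_l$, and therefore
\[
\sqrt{\mu_k}\,|c_k-c_0|\le C\sum_{l<k}e^{-\epsilon(k-l)/4}\sqrt{\mu_l}\,|c_{l+1}-c_l|.
\]
Young's convolution inequality now yields
\begin{equation}\label{eq:fast}
\int_{\bigcup_k\Sigma_k}|f-c_0|^2d\nu\le C\int J\,d\nu .
\end{equation}
The union contains $B_3\times\{|v|\ge s_0\}$.

\emph{Small speeds.} Let $\Lambda=B_2\times\{|v|<s_0\}$ and $\tau=1/(4A^2)$. A trajectory of $\Gamma$ from $\Lambda$ has speed below $1$ and stays over $B_3$ until time $\tau$. Its speed at that time is at least $\tau/A-s_0-A\tau^2=2s_0$. The flow preserves volume, and $\psi_d\asymp1$ on $\{|v|\le1\}$. So \eqref{eq:flowder} and \eqref{eq:fast} give
\[
\int_\Lambda|f-e^{-i\omega\tau}c_0|^2d\nu\le C\int J\,d\nu .
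\]
Finally, $\nu(\Lambda\cap\Sigma_0)$ is a positive constant. Comparing the last bound with \eqref{eq:fast} on this set shows that $|c_0-e^{-i\omega\tau}c_0|^2\le C\int J\,d\nu$. Thus $c=c_0$ works.
\end{proof}

\section{Generic Fields}\label{sec:generic}

Once the target is fixed, $F$ and $g$ can only be changed by the same perturbation $h$. We show that this is enough to obtain the rank condition at every point. The argument is a parametric transversality argument, in the spirit of Lobry's theorem on generic controllability \cite{Lob}.

\begin{prop}\textnormal{\textbf{[Local perturbation]}}\label{prop:pert}
Let $F,g$ be $C^{1,1}$ fields on $\bar B_{10}$ with $|F|\le A$, and let $0<\ell\le\ell_A$. There are $h\in C_c^\infty(B_{10};\mb R^d)$ of arbitrarily small $C^2$ norm such that $\Delta_{A,\ell}(F+h,g+h)>0$.
\end{prop}

\begin{proof}
The triples $\alpha=(z,b,\xi)$ in the definition of $\Delta_{A,\ell}$ form a compact manifold with corners $\mc Y$. Each $\alpha$ determines a trajectory $z_t=(y_t,\theta_t,r_t)$ and a covector $\xi_t=(D\phi_t(z)^{-1})^\top\xi$. Along $(z_t,\xi_t)$, $0\le t\le\ell$, consider
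\[
\Theta_1=\langle\theta,g\rangle,\qquad
\Theta_2=\langle\theta,g\rangle\,(DF-DF^\top)\theta,\qquad
\Theta_3=\langle\xi,\hat W\rangle .
\]
Let $(\mathrm N_j)$ be the property that $\Theta_j\not\equiv0$ for every $\alpha$. It is open in $C^1$, and our goal is $(\mathrm N_3)$.

When $(F,g)$ is replaced by $(F+h,g+h)$, the value $\Theta_j(t)$ is a smooth function of $b$, $z_t$, $\xi_t$, and the values and first derivatives of the fields at $y_t$. Call $t$ \emph{sensitive} if, at $h=0$, the partial derivative of this function is nonzero with respect to $h(y_t)$ when $j=1$, or with respect to $Dh(y_t)$ when $j=2,3$. The sensitive times form a relatively open subset of $[0,\ell]$.

\smallskip
\emph{Claim. If every $\alpha$ with $\Theta_j\equiv0$ has a sensitive time, then $(\mathrm N_j)$ can be achieved by an arbitrarily small $h$.}
\smallskip

Fix such an $\alpha_0$ and an integer $N>\dim\mc Y$. Since $\dot y_t\ne0$, there are sensitive times $t_1,\dots,t_N$ with distinct positions $y^1,\dots,y^N$. Take smooth fields $k_i$ supported in $B_1$, and set
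\[
h_i(y)=k_i\Big(\frac{y-y^i}\epsilon\Big)\quad(j=1),\qquad
h_i(y)=\epsilon\,k_i\Big(\frac{y-y^i}\epsilon\Big),\ \ k_i(0)=0\quad(j=2,3).
\]
Choose $k_i(0)$, respectively $Dk_i(0)$, so that the partial derivative above equals $1$ in this direction for some component of $\Theta_j(t_i)$. For the perturbation $h=\sum_ia_ih_i+h'$, let $\Phi(a,h',\alpha)\in\mb R^N$ list these $N$ components. We show that, for a small fixed $\epsilon$,
\begin{equation}\label{eq:colip}
|\Phi(a,h',\alpha)-\Phi(\tilde a,h',\alpha)|\ge\tfrac12|a-\tilde a|
\end{equation}
whenever $a$, $\tilde a$, $\|h'\|_{C^2}$ and $\operatorname{dist}(\alpha,\alpha_0)$ are small enough in terms of $\epsilon$. In particular we require both perturbations to have $C^2$ norm at most $1$.

Let $m(\epsilon)$ be the time that the unperturbed trajectory of $\alpha_0$ spends within $2\epsilon$ of $\{y^1,\dots,y^N\}$. As $\dot y_t\ne0$, we have $m(\epsilon)\to0$. The two perturbations differ only within $\epsilon$ of these points. There they differ by at most $C|a-\tilde a|$, and for $j=2,3$ so do their derivatives. By Gronwall's inequality, the two trajectories $z_t$ differ by at most $Cm(\epsilon)|a-\tilde a|$, with $C$ independent of $\epsilon$. For $j=2,3$ the same holds for the covectors $\xi_t$, which do not enter $\Theta_1$. So the change of trajectory alters $\Phi$ by at most $Cm(\epsilon)|a-\tilde a|$. Fix $\epsilon$ with $Cm(\epsilon)\le1/4$ and with the supports of the $h_i$ disjoint. With the trajectory held fixed, the change of the fields alters $\Phi_i$ by $(a_i-\tilde a_i)(1+o(1))$ as $(a,\tilde a,h',\alpha)\to(0,0,0,\alpha_0)$. This proves \eqref{eq:colip}.

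The map $\Phi$ is Lipschitz in $\alpha$, because the fields are $C^{1,1}$. By \eqref{eq:colip}, if $\Phi(a,h',\alpha)=\Phi(\tilde a,h',\tilde\alpha)=0$ then $|a-\tilde a|\le C\operatorname{dist}(\alpha,\tilde\alpha)$. So, for fixed $h'$, the small $a$ for which $\Phi$ vanishes at some $\alpha$ near $\alpha_0$ form a Lipschitz image of a subset of $\mc Y$. This is a null set, since $N>\dim\mc Y$.

Cover the compact set $\{\alpha:\Theta_j\equiv0\}$ by finitely many such open neighbourhoods. Outside their union, $\Theta_j\not\equiv0$ persists under small perturbations. Form a linear combination of all the associated fields $h_i$, with a separate coefficient for each. By Fubini's theorem, almost every small coefficient vector achieves $(\mathrm N_j)$. The claim is proved.

\smallskip
We apply the claim three times. For $j=1$ every time is sensitive, so we may assume $(\mathrm N_1)$. For $j=2$ every time with $\langle\theta,g\rangle\ne0$ is sensitive, because $d\ge2$. So we may assume $(\mathrm N_2)$.

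Now suppose that $\Theta_3\equiv0$ for some $\alpha$, and take an interval $I$ on which $\Theta_2\ne0$. In particular $\gamma\ne0$ on $I$. Write $\xi_t=(p,q,\beta)$ with $q\perp\theta$. By \eqref{eq:W}, the part of $\langle\xi,W\rangle$ that involves derivatives of the fields is
\[
\frac{2\sigma}{|g|}\big\langle(Dg)R\theta,\ \langle q,n\rangle\theta-\gamma q\big\rangle .
\]
So every $t\in I$ with $q\ne0$ is sensitive. It remains to exclude $q\equiv0$ on $I$.

The covector solves $\dot\xi=-\partial_z\langle\xi,\Gamma_b\rangle$, and for $q=0$ we have $\langle\xi,\Gamma_b\rangle=\sigma\langle p+\beta F,\theta\rangle$. If $q\equiv0$, the equation for $\dot q$ says that $p+\beta F=\varsigma\theta$ for a scalar $\varsigma$. By \eqref{eq:W},
\[
0=\langle\xi,W\rangle=2\sigma\gamma\langle p+\beta F,n\rangle=2\sigma\gamma^2\varsigma .
\]
Thus $p=-\beta F$ on $I$, and $\beta\ne0$ because $\xi_t\ne0$. The other two equations become $\dot\beta=0$ and $\dot p=-\sigma\beta\,DF^\top\theta$. But differentiating $p=-\beta F(y_t)$ gives $\dot p=-\sigma\beta\,DF\,\theta$. Hence $\Theta_2=0$ on $I$, a contradiction. The claim now gives $(\mathrm N_3)$.
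\end{proof}

\subsection{Scales and Admissible Fields}

Let $U\in C^3$. A \emph{scale} for $U$ is a function $\kappa:\mb R^d\to[1,\infty)$ such that $1/\kappa$ is $\frac1{100}$-Lipschitz and $\|\nabla U\|_\kappa<\infty$, where
\[
\|h\|_\kappa=\max_{0\le m\le2}\ \sup_x\ \kappa(x)^{-1-m}|D^mh(x)| .
\]
Every $U\in C^3$ has a scale. For instance, let $k=1+|\nabla U|+|D^2U|^{1/2}+|D^3U|^{1/3}$ and define $1/\kappa(x)=\inf_{x'}\{1/k(x')+|x-x'|/100\}$. The \emph{admissible fields} are
\[
\mc G_\kappa=\Big\{g\in C^2(\mb R^d;\mb R^d):\ \|g\|_\kappa<\infty,\quad\inf_x\frac{|g(x)-\nabla U(x)|}{\kappa(x)}>0\Big\}.
\]
They form an open subset of the Banach space with norm $\|\cdot\|_\kappa$.

We localize with a Whitney-type cover. Fix a maximal family of points $x_j$ for which the balls $B(x_j,1/(4\kappa_j))$ are disjoint, where $\kappa_j=\kappa(x_j)$. Write $Q_j^a=B(x_j,a/\kappa_j)$. The Lipschitz bound on $1/\kappa$ implies that the $Q_j^1$ cover $\mb R^d$ and that $0.9\le\kappa_j/\kappa\le1.1$ on $\bar Q_j^{10}$. By comparing volumes, each $\bar Q_j^{10}$ meets at most $N_d$ of the others, with $N_d$ depending only on $d$. There is therefore a partition of unity $\chi_j\in C_c^\infty(Q_j^2)$ with $|D^m\chi_j|\le C_d\kappa_j^m$ for $m\le2$.

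For every $\varepsilon>0$ and unit vector $e_1$, the field $\nabla U+\varepsilon\sum_j\kappa_j\chi_je_1$ is admissible. So $\mc G_\kappa$ is not empty, and its closure contains the field $\nabla U$ of the BPS.

For $g\in\mc G_\kappa$ and $y\in\bar B_{10}$, put
\[
F_j(y)=\kappa_j^{-1}F(x_j+y/\kappa_j),\qquad g_j(y)=\kappa_j^{-1}g(x_j+y/\kappa_j).
\]
All the pairs $(F_j,g_j)$ lie in $\mc K_A$ as soon as
\[
A>A(g):=2\max\big\{1,\ \|g\|_\kappa,\ \|F\|_\kappa,\ \sup\kappa/|F|\big\}.
\]
Define
\[
\mc G_\kappa(A,\delta)=\Big\{g\in\mc G_\kappa:\ A(g)<A,\ \ \inf_j\Delta_A(F_j,g_j)>\delta\Big\},\qquad
\mc G_\kappa^*=\bigcup_{A>2,\ \delta>0}\mc G_\kappa(A,\delta).
\]
To pass from local to global perturbations we treat finitely many families of disjoint balls in turn, a device known from Donaldson's work on transversality \cite{Don}.

\begin{prop}\textnormal{\textbf{[Genericity]}}\label{prop:generic}
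The set $\mc G^*_\kappa$ is open and dense in $\mc G_\kappa$.
\end{prop}

\begin{proof}
The function $A(g)$ is continuous on $\mc G_\kappa$, and $\Delta_A$ is uniformly continuous on the compact set $\mc K_A$. This gives openness.

For density, fix $g\in\mc G_\kappa$ and $A>A(g)$. We first note that for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that each pair in $\mc K_A$ has a perturbation $h\in C_c^\infty(B_{10})$ with $\|h\|_{C^2}<\varepsilon$ that makes $\Delta_A\ge\delta(\varepsilon)$. Indeed, Proposition~\ref{prop:pert} gives an $h$ for each pair. By continuity, the same $h$ gives a positive lower bound on a $C^1$ neighbourhood of that pair, and finitely many such neighbourhoods cover $\mc K_A$.

Colour the indices with $N_d+1$ colours so that the balls $\bar Q_j^{10}$ of one colour are disjoint. Perturb each $(F_j,g_j)$ of the first colour as above, and undo the rescaling. This changes $g$ by at most $2\varepsilon$ in $\|\cdot\|_\kappa$, and gives $\Delta_A(F_j,g_j)\ge\delta(\varepsilon)$ for all $j$ of that colour. Treat the other colours in turn. At each stage choose $\varepsilon$ so small that $A(g)<A$ persists and, by uniform continuity, the earlier lower bounds are at most halved. After $N_d+1$ stages the field belongs to $\mc G^*_\kappa$, and the total change is as small as we wish.
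\end{proof}

\section{Exponential Convergence without Refreshment}\label{sec:main}

Let $C_\kappa\in(0,\infty]$ be the best constant in the weighted Poincar\'e inequality
\begin{equation}\label{eq:wP}
\Var_\pi(\varphi)\le C_\kappa\int\frac{|\nabla\varphi|^2}\kappa\,d\pi,\qquad\varphi\in C_c^\infty(\mb R^d).
\end{equation}
Since $\kappa\ge1$, multiplying by cutoff functions extends \eqref{eq:wP} to all smooth $\varphi\in L^2(\pi)$.

\begin{theorem}\textnormal{\textbf{[Relaxation time of the BHS]}}\label{thm:main}
Let $d\ge2$, let $\pi=e^{-U}$ be a probability density with $U\in C^3$, and let $\kappa$ be a scale for $U$. Let $g$ belong to the open dense subset $\mc G_\kappa^*$ of $\mc G_\kappa$, say $g\in\mc G_\kappa(A,\delta)$. There is a constant $C$, depending only on $d$, $A$ and $\delta$, such that for every $\lambda_0\in[0,1]$,
\[
\|P_t\|_0\le5\exp\Big(-\frac t{C(1+C_\kappa)}\Big)
\qquad\text{and}\qquad
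\frac{1+C_\kappa}C\le1+\trel\le C(1+C_\kappa).
\]
In particular, the sampler without refreshment converges exponentially in $L^2(\rho)$ if and only if $C_\kappa<\infty$.
\end{theorem}

\begin{proof}
For $f\in\mc D(\mc A)$ and $\omega\in\mb R$, put $D=\|(\mc A-i\omega)f\|$ and
\[
\mc E_\omega(f)=\int\Big(\frac{|\Gamma f-i\omega f|^2}{\kappa\,(1+|v|)}+|u|\,|f\circ\mc R-f|^2\Big)d\rho .
\]
The right side of \eqref{eq:diss} equals $-\operatorname{Re}\langle(\mc A-i\omega)f,f\rangle\le D\|f\|$. Substitute \eqref{eq:gen} for $\Gamma f$, and use $|u|\le A\kappa|v|$, $\kappa\ge1$ and $\lambda_0^2\le\lambda_0$. This gives
\begin{equation}\label{eq:E}
\mc E_\omega(f)\le C\big(D^2+D\|f\|\big).
\end{equation}

Apply Proposition~\ref{prop:local} to the pair $(F_j,g_j)$, the function $f(x_j+y/\kappa_j,v)$ and the frequency $\omega/\kappa_j$. The rescaling divides both $\Gamma f$ and $u$ by $\kappa_j$. On $Q_j^{10}$ we have $\kappa\asymp\kappa_j$, and $U$ has bounded oscillation because $|\nabla U|\le A\kappa$. Multiply the resulting inequality by $\kappa_j\pi(x_j)$, return to the variable $x$, and sum over $j$. By bounded overlap, there are constants $c_j$ with
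\[
\sum_j\int_{Q_j^2\times\mb R^d}\kappa\,|f-c_j|^2d\rho\le C\mc E_\omega(f).
\]
Let $\varphi=\sum_jc_j\chi_j$, a smooth function of $x$ alone. Since $f-\varphi=\sum_j(f-c_j)\chi_j$ and $\nabla\varphi=\sum_j(c_j-f)\nabla\chi_j$, we obtain
\begin{equation}\label{eq:key}
\int\kappa\,|f-\varphi|^2d\rho+\int\frac{|\nabla\varphi|^2}\kappa\,d\pi\le C\mc E_\omega(f).
\end{equation}
Both halves of the theorem follow from this inequality.

\emph{Upper bound.} Assume $C_\kappa<\infty$, and let $f$ have mean zero and norm one. By \eqref{eq:wP}, \eqref{eq:key} and \eqref{eq:E},
\[
1=\Var_\rho(f)\le2\|f-\varphi\|^2+2\Var_\pi(\varphi)\le C(1+C_\kappa)(D^2+D).
\]
Hence $D\ge1/(C(1+C_\kappa))$ for every $\omega$, after enlarging $C$. Proposition~\ref{prop:wei} gives the bound on $\|P_t\|_0$, and with it the upper bound on $\trel$.

\emph{Lower bound.} Assume $\trel<\infty$. Let $w\in C_c^\infty(\mb R^d)$ be real, $\bar w=w-\int w\,d\pi$, and $f=\int_0^\infty P_t\bar w\,dt$. Then $-\mc Af=\bar w$ and $\|f\|\le2\trel\|\bar w\|$. The identity $w(X_t)-w(X_0)=\int_0^t\langle V_s,\nabla w(X_s)\rangle ds$ shows that $\mc Aw=\langle v,\nabla w\rangle$. So $\mc A^*w=-\langle v,\nabla w\rangle$ by Proposition~\ref{prop:inv}. Take $\varphi$ from \eqref{eq:key} with $\omega=0$. As $\varphi$ does not depend on $v$,
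\begin{equation}\label{eq:dual}
\|\bar w\|^2=-\langle\mc Af,w\rangle=\int f\,\langle v,\nabla w\rangle\,d\rho=\int(f-\varphi)\langle v,\nabla w\rangle\,d\rho .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{eq:key} and \eqref{eq:E} give
\[
\|\bar w\|^4\le C\mc E_0(f)\int\frac{|\nabla w|^2}\kappa\,d\pi\le C(1+\trel)\|\bar w\|^2\int\frac{|\nabla w|^2}\kappa\,d\pi .
\]
Thus $C_\kappa\le C(1+\trel)$.
\end{proof}

\begin{remarks}
$\;$
\begin{itemize}[leftmargin=*]
\item Inequality \eqref{eq:key} implies $\int\kappa|f-\Pi f|^2d\rho\le C\mc E_\omega(f)$. Compare this with \eqref{eq:diss}: the flow and the bounces together do the work of refreshment at rate $\kappa(x)$.
\item The set $\mc G^*_\kappa$ contains fields arbitrarily close to $\nabla U$ in $\|\cdot\|_\kappa$. So, when $C_\kappa<\infty$, an arbitrarily small change of the BPS in this norm turns a non-ergodic process into an exponentially convergent one.
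\item For any field $g$, the first two equalities in \eqref{eq:dual} give $\Var_\pi(w)\le4\trel^2\int|\nabla w|^2d\pi$. So the ordinary Poincar\'e inequality is always necessary, as is known for lifts in general \cite{EL1}.
\end{itemize}
\end{remarks}

\subsection{Targets with a Poincar\'e Inequality}

Lu and Wang \cite{LW} assume a Poincar\'e inequality and $|D^2U|\le L(1+|\nabla U|)$. If the third derivative obeys the same bound, these hypotheses suffice without refreshment.

\begin{prop}\textnormal{\textbf{[Standard targets]}}\label{prop:standard}
Suppose that $|D^2U|+|D^3U|\le L(1+|\nabla U|)$. Then $\kappa=(1+200L)\sqrt{1+|\nabla U|^2}$ is a scale for $U$. For $g\in\mc G^*_\kappa$, the sampler without refreshment converges exponentially in $L^2(\rho)$ if and only if $\pi$ satisfies a Poincar\'e inequality.
\end{prop}

\begin{proof}
Let $k=\sqrt{1+|\nabla U|^2}$. Then $|\nabla k|\le2Lk$, so $\kappa$ is a scale. Clearly $C_\kappa<\infty$ implies a Poincar\'e inequality. Conversely, suppose that one holds with constant $C_P$. Let $\varphi$ be real, smooth and constant outside a compact set, with mean zero and variance one. Put $I=\int k^{-1}|\nabla\varphi|^2d\pi$. We must bound $I$ below.

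We integrate by parts as in \cite[Lemma A.24]{Vil}. For $w\in C_c^\infty$,
\[
\int(k-1)w^2d\pi\le\int\frac{|\nabla U|^2}kw^2d\pi=\int\operatorname{div}\Big(\frac{w^2\nabla U}k\Big)d\pi\le\int\Big(\frac k2w^2+\frac2k|\nabla w|^2+Cw^2\Big)d\pi .
\]
Using cutoffs and Fatou's lemma, we get $\int k\varphi^2d\pi\le4I+C$. Hence $T=\int_{\{k>N\}}\varphi^2d\pi\le(4I+C)/N$ for every $N\ge1$. The function $\chi=\min\{1,N/k\}$ satisfies $\chi^2\le N/k$ and $|\nabla\chi|\le2L\,1_{\{k>N\}}$ almost everywhere. Therefore
\[
1\le2\Var_\pi(\chi\varphi)+2T\le4C_PNI+(16C_PL^2+2)T .
\]
For a large fixed $N$ this bounds $I$ below. So $C_\kappa<\infty$, and Theorem~\ref{thm:main} applies.
\end{proof}

This covers every nondegenerate Gaussian, the potentials $(1+|x|^2)^{\beta/2}$ with $\beta\ge1$, and logistic regression with a Gaussian prior.

If the first three derivatives of $U$ are bounded, we can take $\kappa=1$, and then admissibility is no restriction at all. Among fields bounded in $C^2$, exponential convergence without refreshment requires both a Poincar\'e inequality and $\inf|F|>0$, by the last remark and Section~\ref{sec:obstructions}. By Theorem~\ref{thm:main}, these two conditions are also sufficient outside a nowhere dense set of fields.

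\section{Further Ergodic Properties}\label{sec:further}

We end with qualitative results that need no growth condition on $U$ or $g$. For $U\in C^3$ and $g\in C^2$, call $g$ \emph{nondegenerate} if the rank condition holds at every $(x,v)$ with $v\ne0$, on $[0,\ell]$ for every $\ell>0$.

Nondegenerate fields form a dense $G_\delta$ set, both in $C^2(\mb R^d;\mb R^d)$ with the topology of $C^2$ convergence on compact sets and in $\mc G_\kappa$. To see this, fix a rational point $x_0$ and an integer $n\ge1$. Consider the fields for which the rank condition holds on $[0,1/n]$ at all points with $|x-x_0|\le3$ and $1/n\le|v|\le n$. This set is open by compactness. It is dense by Proposition~\ref{prop:pert}, applied around $x_0$ with $\ell\le n^{-2}$ and with $A$ so large that $s_0\le1/n$. Baire's theorem then applies to the intersection over $x_0$ and $n$.

\begin{prop}\textnormal{\textbf{[Uniqueness and total variation]}}\label{prop:tv}
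Suppose that either \textnormal{(a)} $\lambda_0>0$, or \textnormal{(b)} $\lambda_0=0$ and $g$ is nondegenerate. Then $P_t(z,\cdot)\to\rho$ in total variation for almost every $z$. In case \textnormal{(a)}, $\rho$ is the only invariant probability measure. In case \textnormal{(b)}, every invariant probability measure is a mixture of $\rho$ and a measure on the rest points $\{F(x)=0,\ v=0\}$. In particular, $\rho$ is the only one if $F$ has no zero.
\end{prop}

\begin{proof}
\emph{Step 1: invariant functions.} If $\mc Af=0$, then \eqref{eq:diss} and \eqref{eq:gen} show that $u\,(f\circ\mc R-f)$, $\lambda_0(f-\Pi f)$ and $\Gamma f$ all vanish. In case (a), $f$ depends only on $x$ and $\langle v,\nabla f\rangle=0$ as a distribution. In case (b), Proposition~\ref{prop:loop} shows that $f$ is locally constant on the connected set $\{v\ne0\}$. In both cases $f$ is constant.

If $p\rho$ is an invariant probability measure, then $P_t^*(p\wedge n)\le p\wedge n$, and equality holds because the integrals agree. By Proposition~\ref{prop:inv}, $(p\wedge n)\circ S$ is fixed by $P_t$, so it is constant. Hence $p=1$.

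\emph{Step 2: smoothing.} Let $m_t(z)$ be the mass of the absolutely continuous part of $P_t(z,\cdot)$. By Proposition~\ref{prop:inv}, it increases with $t$ to a limit $m(z)$. Let $\mu$ be an invariant probability measure that, in case (b), gives no mass to rest points. We claim that $m>0$ holds $\mu$-almost everywhere.

In case (a), with positive probability the first two jumps are refreshments that occur within a short time, and the first new velocity lies in $B_1$. The position at the second refreshment is a bi-Lipschitz function of that velocity. So, on this event, the state after the second refreshment has an absolutely continuous law.

In case (b), we first show that the process started from $\mu$ almost surely bounces infinitely often. On the complementary event, $\int_0^\infty u_+(Z_s)\,ds<\infty$ almost surely. Poincar\'e recurrence then forces $u_+(Z_s)\equiv0$. The energy is thus nonincreasing, and by recurrence again it is constant. So $u\equiv0$ along a trajectory that is not at rest, which contradicts nondegeneracy.

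Now fix a starting point with infinitely many bounces almost surely, at times $T_1<T_2<\cdots$. For $T_k<t<T_{k+1}$, the state $Z_t$ is a $C^1$ function of $(T_1,\dots,T_k)$. The span of its partial derivatives is transported by the flow. The next bounce adjoins $W(Z_{T_{k+1}-})$ to this span and then applies $D\mc R$. Almost surely, the flow line from $Z_{T_k}$ has an interval on which $u>0$. If the span is a proper subspace, nondegeneracy gives an open set of times in this interval at which $W$ lies outside it. The next bounce falls in that set with positive probability. By induction, the rank after $2d$ bounces is $2d$ with positive probability. The bounce times have a joint density, so $m_t(z)>0$ for some $t$. This proves the claim.

\emph{Step 3: convergence.} By Step 1, and Step 2 with $\mu=\rho$, Proposition~\ref{prop:PR} applies. Therefore $P_t(z,\cdot)\to\rho$ whenever $m(z)=1$. The Markov property gives $m\ge P_tm$, with equality almost everywhere by invariance. By Steps 1 and 2, $m$ equals a constant $m_*>0$ almost everywhere. For almost every $z$ and all integers $t$, the measure $P_t(z,\cdot)$ has mass one and is carried by $\{m=m_*\}$. Splitting it into its absolutely continuous and singular parts gives
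\[
m_*\ge m_t(z)+(1-m_t(z))\,m_* .
\]
Since $m_t(z)>0$ for large $t$, we conclude that $m_*=1$.

\emph{Step 4: uniqueness.} Let $\mu$ be invariant. In case (b) the rest points are absorbing, so we may remove the part of $\mu$ that they carry. Write $\mu=\mu_{\mathrm{ac}}+\mu_{\mathrm s}$ for the Lebesgue decomposition. The measure $\mu_{\mathrm{ac}}P_t$ is absolutely continuous, is dominated by $\mu$, and has the same mass as $\mu_{\mathrm{ac}}$. So it equals $\mu_{\mathrm{ac}}$, which is then a multiple of $\rho$ by Step 1. Consequently $\mu_{\mathrm s}$ is invariant too. Being singular, it is carried by $\{m=0\}$, and Step 2 forces $\mu_{\mathrm s}=0$.
\end{proof}

\section{Conclusion}

The Bouncy Hybrid Sampler preserves its target for every locally Lipschitz force, with no integrability assumption. The freedom to choose a non-conservative force also allows convergence without refreshment, which no conservative member of the family has. For an open dense set of admissible fields, the relaxation time is determined up to constants by a weighted Poincar\'e constant of the target.

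Two limitations remain. The constant in Theorem~\ref{thm:main} comes from a compactness argument, so we do not know how it depends on the dimension. Also, a generic field does not have an exactly solvable flow. It would be useful to find fields in $\mc G^*_\kappa$ that are cheap to simulate and have good constants in high dimension.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.

\bibitem{AL} C. Andrieu and S. Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.} 49, 2021.

\bibitem{BH} Y. Bakhtin and T. Hurth. Invariant densities for dynamical systems with random switching. \emph{Nonlinearity} 25, 2012.

\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu and P.-A. Zitt. Qualitative properties of certain piecewise deterministic Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 2015.

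\bibitem{Bie} J. Bierkens. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449, 2026.

\bibitem{BRZ} J. Bierkens, G. O. Roberts and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.} 29, 2019.

\bibitem{BS} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem{BVD} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 113, 2018.

\bibitem{Dav} M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. B} 46, 1984.

\bibitem{DBD} G. Deligiannidis, A. Bouchard-C\^ot\'e and A. Doucet. Exponential ergodicity of the bouncy particle sampler. \emph{Ann. Statist.} 47, 2019.

\bibitem{DHHM} H. Dietert, F. H\'erau, H. Hutridurga and C. Mouhot. Quantitative geometric control in linear kinetic theory. arXiv:2209.09340, 2022.

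\bibitem{Don} S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. \emph{J. Differential Geom.} 44, 1996.

\bibitem{DGM} A. Durmus, A. Guillin and P. Monmarch\'e. Geometric ergodicity of the bouncy particle sampler. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{DGM2} A. Durmus, A. Guillin and P. Monmarch\'e. Piecewise deterministic Markov processes and their invariant measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 2021.

\bibitem{EL1} A. Eberle and F. L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields} 194, 2026.

\bibitem{EL2} A. Eberle and F. L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

\bibitem{Jer} D. Jerison. The Poincar\'e inequality for vector fields satisfying H\"ormander's condition. \emph{Duke Math. J.} 53, 1986.

\bibitem{Lob} C. Lobry. Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs. \emph{Czechoslovak Math. J.} 22, 1972.

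\bibitem{LL} J. Lu and Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.

\bibitem{LW} J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{MS} J. Markovic and A. Sepehri. Bouncy Hybrid Sampler as a unifying device. arXiv:1802.04366, 2018.

\bibitem{MW} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

\bibitem{PdW} E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E} 85, 2012.

\bibitem{PR} K. Pich\'or and R. Rudnicki. Continuous Markov semigroups and stability of transport equations. \emph{J. Math. Anal. Appl.} 249, 2000.

\bibitem{Sus} H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180, 1973.

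\bibitem{VBDD} P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296, 2017.

\bibitem{Vil} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.

\bibitem{Wei} D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64, 2021.

\bibitem{WR} C. Wu and C. P. Robert. Generalized bouncy particle sampler. arXiv:1706.04781, 2017.

\end{thebibliography}

\end{document}
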